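\documentclass[11pt]{llncs}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\Pol}{\mathcal P}

\begin{document}
\title{On the $\Sigma_2^P$-Completeness of Indicator Secret Protection
in Finite Automata: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the secret protection problem, events of a finite automaton are to be
protected as cheaply as possible so that no secret state can be reached without
passing enough of them. Masopust and Ve\v{c}e\v{r}a proved that the decision
version is $\Sigma_2^P$-complete if a repeated event counts only once. We give
a shorter proof, directly from quantified Boolean formulas. We pad the formula
without changing its value and read the result as a regular expression. The
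reduction uses unit costs, unit clearances, and a single secret state. Without
universal variables, the same reduction also yields their NP-hardness theorem
for the variant in which every occurrence of an event counts.
\end{abstract}

\section{Introduction}
A system that holds confidential data should release it only to users who have
passed several security checks. Since checks are expensive, the designer has to
decide where to place them. The \emph{Secret Protection Problem} (SPP)
formalizes this decision; see~\cite{MatsuiC19,MaC22} for its origin and
applications.

The system is a finite automaton whose \emph{secret states} carry security
levels. Protecting an event incurs a cost, and executing a protected event earns
clearance. We look for a cheapest set of events to protect such that every path
to a secret state earns at least the level of that state. In Parikh-SPP, an
event earns clearance each time it occurs. In Indicator-SPP, it does so only the
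first time.

Ma and Cai~\cite{MaC22} solved Parikh-SPP in polynomial time for unit clearances
and pairwise distinct transition labels, and Ma et al.~\cite{MaJC24} showed that
the general problem is weakly NP-hard. Masopust and Ve\v{c}e\v{r}a~\cite{MV25}
then proved, by three separate reductions, that the decision version of
Parikh-SPP is strongly NP-complete, that checking a policy for Indicator-SPP is
coNP-complete, and that the decision version of Indicator-SPP is
$\Sigma_2^P$-complete. Their proof of the last result, the only one we know of,
starts from a formula in disjunctive normal form and builds two subautomata with
a secret state each. One of them fixes the shape of the policy, and the other is
analyzed by determining the minimum clearance of its paths. This leads to the
question: \emph{Can the correctness of the reduction be read off a formula,
rather than off the paths of a purpose-built automaton?}

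We show that it can. We add trivially true and trivially false parts to the
input formula, and take as our automaton the series--parallel network of the
padded formula. Since padding does not change the truth value, the classical
correspondence between formulas and networks replaces the analysis of minimum
clearance. The second secret state and the disjunctive normal form are no longer
needed. Furthermore, because the formula is arbitrary, the other two hardness
results of~\cite{MV25} are the special cases in which one quantifier block is
empty.

Several ingredients are not ours. Literals as events, the chain of choices
listing the false universal literals, the strings $xx'$ with the associated
budget argument, and the values of the budget and the security level are taken
from~\cite{MV25}. The translation of formulas to networks goes back to
Shannon~\cite{Shannon38}. Our contribution is the padding, which combines these
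ingredients into a single argument. No result of~\cite{MV25} is assumed.

\section{Preliminaries}
We write a \emph{nondeterministic finite automaton} (NFA) as
$\A=(Q,\Sigma,\delta,I,S)$, with states $Q$, events $\Sigma$, transition
function $\delta\colon Q\times\Sigma\to 2^Q$, initial states $I$, and accepting
states $S$. The concatenation of languages $K$ and $L$ is $KL$, and
$\varepsilon$ is the empty string.

The \emph{literals} of a variable $z$ are $z$ and its negation $z'$. For a set
$Z$ of variables, we call their literals \emph{$Z$-literals}. A \emph{formula}
is built from literals by $\land$ and $\lor$. This is no restriction, since
De~Morgan's laws move all negations to the variables in polynomial time.

A problem is in $\Sigma_2^P$ if its positive instances $e$ are characterized by
a condition $\exists a\,\forall b\,R(e,a,b)$, where $a$ and $b$ have polynomial
length and $R$ is decidable in polynomial time. Given a formula $\varphi$ over
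disjoint sets of variables $X$ and $Y$, the problem QSAT$_2$ is to decide
whether $\exists X\,\forall Y\,\varphi$ is true. It is $\Sigma_2^P$-complete
under polynomial-time many-one reductions~\cite{Stockmeyer76,Wrathall76}. Its
cases $Y=\emptyset$ (satisfiability) and $X=\emptyset$ (tautology) are
NP-complete and coNP-complete, respectively~\cite{AroraBarak2009}.

\section{The Secret Protection Problem}
We use the formulation of~\cite{MV25}. The system is an NFA
$\A=(Q,\Sigma,\delta,I,S)$ with $I\cap S=\emptyset$. Each state $q\in S$ is
\emph{secret} and has a \emph{security level} $\ell(q)\in\mathbb N$. Each event
$a$ of a given set $\Sigma_p\subseteq\Sigma$ of \emph{protectable} events has a
\emph{clearance} $\gamma(a)\in\mathbb N$ and a \emph{cost} $c(a)\ge 0$. As
inputs to an algorithm, all numbers are rational and written in binary.

A \emph{policy} is a set $\Pol\subseteq\Sigma_p$, and its cost is
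$\sum_{a\in\Pol}c(a)$. The \emph{clearance of a string} $w$ under $\Pol$ is
\[
  \sum_{a\in\Pol}\gamma(a)\cdot\chi_a(w)\,.
\]
In the \emph{Parikh} variant, $\chi_a(w)$ is the number of occurrences of $a$ in
$w$. In the \emph{indicator} variant, it is $1$ if $a$ occurs in $w$ and $0$
otherwise. The policy is \emph{valid} (Parikh-valid or indicator-valid) if every
string leading from an initial state to a secret state $q$ has clearance at
least $\ell(q)$. Adding events to a policy preserves validity.

\begin{definition}
Given $\A$, $\Sigma_p$, $\ell$, $\gamma$, $c$, and a budget $W\in\mathbb N$, the
budget-constrained problem \emph{BC-Indicator-SPP} is to decide whether some
indicator-valid policy costs at most $W$. The problem \emph{BC-Parikh-SPP} is
the same for Parikh-validity. The suffix \emph{-U} marks the restriction to
instances with $\gamma(a)=1$ for all $a\in\Sigma_p$.
\end{definition}

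\section{Complexity of Indicator-SPP}
In this section, we prove that BC-Indicator-SPP(-U) is $\Sigma_2^P$-complete. We
begin with the routine upper bound, argued as in~\cite{MV25}.

\begin{lemma}\label{lem:member}
BC-Indicator-SPP is in $\Sigma_2^P$.
\end{lemma}
\begin{proof}
Cutting a cycle out of a path cannot increase its clearance. Hence an instance
is positive if and only if \emph{there is} a policy of cost at most $W$ under
which \emph{every} path with fewer than $|Q|$ transitions from an initial state
to a secret state $q$ has clearance at least $\ell(q)$.
\qed
\end{proof}

For the lower bound, we read a formula $\psi$ as a regular expression whose
events are literals. Its language $K(\psi)$ is given by
$K(\lambda)=\{\lambda\}$ for a literal $\lambda$, and by
\[
  K(\psi_1\land\psi_2)=K(\psi_1)\cup K(\psi_2)\,,\qquad
  K(\psi_1\lor\psi_2)=K(\psi_1)\,K(\psi_2)\,.
\]
To obtain an NFA $\A_\psi$ accepting $K(\psi)$, we take a single transition for
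a literal, and connect the automata of the two operands in parallel for $\land$
and in series for $\lor$. This automaton is acyclic, has one initial state $q_0$
and one accepting state $f\ne q_0$, and has at most one transition for each
occurrence of a literal in $\psi$.

\begin{lemma}\label{lem:truth}
Under any assignment, a formula $\psi$ is true if and only if every string of
$K(\psi)$ contains a true literal.
\end{lemma}
\begin{proof}
We show by induction that $\psi$ is false if and only if $K(\psi)$ contains a
string of false literals only. This is clear for a literal. A conjunction is
false exactly when one of its operands is, and a union contains such a string
exactly when one of its operands does. A disjunction is false exactly when both
operands are, and a concatenation contains such a string exactly when both
operands do.
\qed
\end{proof}

We can now describe the reduction. Given $\exists X\,\forall Y\,\varphi$ with
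$|X|=n$ and $Y=\{y_1,\dots,y_r\}$, we pad $\varphi$ to the logically equivalent
formula
\[
  \psi \;=\; (y_1\land y_1')\lor\dots\lor(y_r\land y_r')\lor
  \Bigl(\varphi\land\bigwedge_{z\in X\cup Y}(z\lor z')\Bigr)\,.
\]
The system is $\A_\psi$, see Figure~\ref{fig:red}. All literals are protectable
with cost and clearance one, and we set
\[
  \ell(f)=r+1 \qquad\text{and}\qquad W=n+2r\,.
\]
With $U=\{y_1,y_1'\}\cdots\{y_r,y_r'\}$, where $U=\{\varepsilon\}$ if $r=0$, the
strings leading to $f$ are
\[
  K(\psi)=U\,\bigl(K(\varphi)\cup\{zz'\mid z\in X\cup Y\}\bigr)\,.
\]

\begin{figure}
\centering
\begin{tikzpicture}[->,>=stealth,auto,
    st/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
  \node[st] (a) at (0,0) {$q_0$};
  \node[st] (b) at (1.8,0) {};
  \node at (2.7,0) {$\cdots$};
  \node[st] (c) at (3.6,0) {};
  \node[st] (d) at (5.4,0) {};
  \node[st] (z) at (7.6,-0.7) {};
  \node[st,double] (f) at (9.8,0) {$f$};
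  \draw (-0.8,0) -- (a);
  \path (a) edge[bend left] node {$y_1$} (b)
        (a) edge[bend right] node[swap] {$y_1'$} (b)
        (c) edge[bend left] node {$y_r$} (d)
        (c) edge[bend right] node[swap] {$y_r'$} (d)
        (d) edge[bend left=25,dashed] node {$\A_\varphi$} (f)
        (d) edge node[swap] {$z$} (z)
        (z) edge node[swap] {$z'$} (f);
\end{tikzpicture}
\caption{The automaton $\A_\psi$. There is one path $zz'$ for each
$z\in X\cup Y$.}
\label{fig:red}
\end{figure}

\begin{lemma}\label{lem:red}
The formula $\exists X\,\forall Y\,\varphi$ is true if and only if this instance
has an indicator-valid policy of cost at most $W$.
\end{lemma}
\begin{proof}
For an assignment $\alpha$ to $X$, let $\Pol_\alpha$ consist of the $n$
$X$-literals true under $\alpha$ and all $2r$ $Y$-literals. Its cost is $W$.

$(\Rightarrow)$ Let $\alpha$ satisfy $\forall Y\,\varphi$. A string
$w\in K(\psi)$ begins with some $u\in U$. Extend $\alpha$ to $Y$ so that the $r$
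literals of $u$ are false. Since $\varphi$ is true, so is $\psi$, and $w$ also
contains a true literal by Lemma~\ref{lem:truth}. These $r+1$ literals are
distinct and belong to $\Pol_\alpha$. Thus $\Pol_\alpha$ is valid.

$(\Leftarrow)$ Let $\Pol$ be valid with $|\Pol|\le n+2r$, and fix $u\in U$. For
$y\in Y$, the string $uyy'$ has only $r+1$ distinct events, so $\Pol$ contains
both $y$ and $y'$. For $x\in X$, the string $uxx'$ has only $r$ events besides
$x$ and $x'$, so $\Pol$ contains one of these two. This exhausts the budget, and
hence $\Pol=\Pol_\alpha$ for some $\alpha$. Under any extension of $\alpha$ to
$Y$, exactly $r$ events of $\Pol_\alpha$ are false. Every string of $K(\psi)$
contains at least $r+1$ distinct events of $\Pol_\alpha$, and therefore a true
one. By Lemma~\ref{lem:truth}, $\psi$ is true, and so is $\varphi$.
\qed
\end{proof}

We illustrate the reduction on one true and one false formula.

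\begin{example}
Let $X=\{x\}$ and $Y=\{y\}$, so that $\ell(f)=2$ and $W=3$. For
$\varphi=(x\lor y)\land(x\lor y')$, we obtain
$K(\psi)=\{y,y'\}\{xy,xy',xx',yy'\}$. The policy $\{x,y,y'\}$ is
indicator-valid, in accordance with the fact that $x=1$ satisfies
$\forall y\,\varphi$. For $\varphi=(x\lor y)\land(x'\lor y')$, we obtain
$K(\psi)=\{y,y'\}\{xy,x'y',xx',yy'\}$. The only candidates within the budget are
$\{x,y,y'\}$ and $\{x',y,y'\}$. They fail on $y'x'y'$ and $yxy$, respectively,
and $\exists x\,\forall y\,\varphi$ is indeed false.
\hfill$\diamond$
\end{example}

Together, the lemmas give the theorem of Masopust and Ve\v{c}e\v{r}a, with one
secret state in place of two.

\begin{theorem}\label{thm:main}
Both BC-Indicator-SPP and BC-Indicator-SPP-U are $\Sigma_2^P$-complete. Hardness
holds already for acyclic NFAs with one initial state and one secret state, in
which all events are protectable with cost and clearance one.
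\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:member}. The instance of Lemma~\ref{lem:red} has
the stated form and is computable in polynomial time, which gives a reduction
from QSAT$_2$.
\qed
\end{proof}

Leaving out the existential variables recovers a second result of~\cite{MV25}.

\begin{corollary}
Deciding whether a given policy is indicator-valid is coNP-complete.
\end{corollary}
\begin{proof}
As in Lemma~\ref{lem:member}, a violation is witnessed by a path with fewer than
$|Q|$ transitions. For hardness, apply Lemma~\ref{lem:red} with $X=\emptyset$.
The budget then pays for all events, so the policy of all events is valid if and
only if $\varphi$ is a tautology.
\qed
\end{proof}

\begin{remark}
The proof above relies only on the hardness of QSAT$_2$. A less elementary
starting point gives hardness for deterministic automata as well. Given a graph
$G=(V,E)$ and positive integers $s$ and $t$, it is $\Sigma_2^P$-complete to
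decide whether deleting at most $s$ vertices can destroy all cliques on $t$
vertices~\cite{Rutenburg86}; see \cite[Appendix~A]{CGK25} for a full proof.
Excluding trivial instances, assume that $G$ is not complete and that
$W=|V|-s\ge t$. Let $\theta$ be the disjunction of $a\land b$ over all pairs of
distinct non-adjacent vertices. Then $\A_\theta$ is a deterministic chain over
$\Sigma=\Sigma_p=V$, and we set $c=\gamma=1$ and $\ell(f)=W-t+1$. The vertices
missing from an accepted string form a clique, and every clique is avoided by
some accepted string. Hence a policy of size $W$ is indicator-valid if and only
if it contains no clique on $t$ vertices. Since a smaller valid policy can be
enlarged to size $W$, the two instances have the same answer.
\end{remark}

\section{Complexity of Parikh-SPP}
Leaving out the universal variables instead gives the NP-completeness theorem
of~\cite{MV25}. For a formula in conjunctive normal form, $\A_\psi$ then
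specializes to the automaton used there. With unit clearances and security level
one, the problem is a directed form of the minimum label cut problem, whose
hardness was studied earlier by Jha et al.~\cite{JhaSW02} and Zhang et
al.~\cite{ZhangCTZ11}.

\begin{theorem}
Both BC-Parikh-SPP and BC-Parikh-SPP-U are strongly NP-complete, so the
corresponding optimization problems are NP-hard. Hardness holds already for NFAs
with one initial state, one secret state of level one, and unit costs and
clearances.
\end{theorem}
\begin{proof}
For membership, guess a policy $\Pol$ and check its cost. Give a transition
labeled by $a$ the length $\gamma(a)$ if $a\in\Pol$, and the length zero
otherwise. Then $\Pol$ is Parikh-valid if and only if every secret state $q$ has
distance at least $\ell(q)$ from $I$, which a shortest-path algorithm decides in
polynomial time, as observed in~\cite{MaJC24}.

For hardness, apply Lemma~\ref{lem:red} with $Y=\emptyset$. Then $\ell(f)=1$, so
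both notions of validity say that every accepted string contains a protected
event. Hence $\varphi$ is satisfiable if and only if some Parikh-valid policy
costs at most $n$. The costs, clearances, level, and budget are at most $n$, so
the hardness is strong.
\qed
\end{proof}

\section{Conclusion}
We proved that BC-Indicator-SPP(-U) for finite automata is $\Sigma_2^P$-complete
by reading a padded formula as an automaton with a single secret state. In the
padded formula, the contradictions $y\land y'$ let a path choose the values of
the universal variables, and the tautologies $z\lor z'$ make a policy choose the
values of the existential ones.

The same reduction gives the NP-hardness of Parikh-SPP and the coNP-hardness of
indicator-validity. These three lower bounds of~\cite{MV25} are therefore all
instances of Lemma~\ref{lem:red}.

\end{document}
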